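# Combinatorial Discrepancy and Uniform Convergence Rates for the Estimation of the Conditional Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the estimation of $\mathbb E[g(Y)|X=x]$ simultaneously over a bounded Euclidean class of regressands $g$, with the supremum over $g$ taken inside the integral over $x\in\mathbb R^d$. We assume a design density bounded above and below on a convex body, regression functions in a ball of the Sobolev space $H^s$ with $s>d/2$, and a bounded ratio of the conditional to the marginal law of $Y$. All rates are up to logarithmic factors. We prove that the rate $n^{-s/(2s+d)}$ of a single regression is attainable if and only if the combinatorial discrepancy of the class on $m$ points is at most $m^{1/2-d/(4s)}$. For $s\ge 3d/2$, we obtain the minimax rate of every such class as an explicit function of its discrepancy. Two examples with $Y\in\mathbb R^k$, $k\ge2$, have the same covering exponent but different rates. The joint conditional distribution function attains the regression rate for every $k$. The conditional distribution functions of all linear combinations of $Y$ attain it if and only if $s\ge kd/2$, and we find their minimax rate for all $s>d/2$.

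**Keywords:** Conditional Distribution, Discrepancy, Euclidean Class, Local Polynomial Regression, Minimax Rate.

## 1 Introduction

Let $X\in\mathbb R^d$ be a vector of covariates, $Y$ a response, and $\mathcal G$ a class of functions of $Y$. The object of interest is
$$F(g|x)=\mathbb E[g(Y)\mid X=x],\qquad g\in\mathcal G .$$
The regressands $\mathbf 1\{Y\le y\}$ give the conditional distribution function. The regressands $\mathbf 1\{a^\top Y\le b\}$ give the conditional distribution of every portfolio formed from a vector $Y$.

Xie (2021) shows that the local linear estimator of a twice differentiable conditional distribution function converges uniformly in $y$ as fast as it does at a single $y$. His bound on the stochastic term rests on the regressands forming a Euclidean class. He explains the result by analogy with the root-$n$ uniform convergence of the empirical distribution function. This suggests a general principle: uniformity over a Euclidean class is free, and only the covariates affect the rate.

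We determine when this principle holds under Sobolev smoothness, where derivatives are square integrable but need not be bounded. Our loss is
$$\int\sup_{g\in\mathcal G}|\hat F(g|x)-F(g|x)|\,dx .$$
This loss controls a second stage that chooses a threshold or a portfolio as a function of $x$. Under Sobolev smoothness, different regressands can be irregular at different locations, and the loss records all of them.

Under the assumptions of Section 2, and up to logarithms, the answer depends on the combinatorial discrepancy $D(m)$ of $\mathcal G$. For every $s>d/2$, uniformity is free exactly when $D(m)\le m^{1/2-d/(4s)}$. For $s\ge3d/2$, the function $D$ determines the minimax rate. Covering numbers do not determine it, as the comparison of orthants with half-spaces shows. In particular, the dimension of the response can enter the exponent even though the unconditional problem has rate $n^{-1/2}$.

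Earlier work finds the regression rate in several related settings. Einmahl and Mason (2000) treat kernel estimators indexed by classes of regressands. Pic et al. (2022) and Kunkel et al. (2026) obtain the regression rate for the continuous ranked probability score and the energy score under Hölder conditions in $x$. In the latter paper, the response dimension matters for stronger losses that are sensitive to the density. Madrid Padilla et al. (2025) allow spatially inhomogeneous smoothness, but take the supremum over thresholds outside the average over covariates. To our knowledge, discrepancy has not previously been linked to these rates. It plays a comparable role in differential privacy (Nikolov et al., 2013).

Section 2 gives the model. Section 3 bounds the bias. Section 4 constructs the estimator and derives its rate. Section 5 contains the lower bound, the characterization, and the examples. The proofs are in Appendix A, and Appendix B collects preliminary results.

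## 2 Model and Assumptions

We observe $n$ independent copies of $(Y,X)$. The response lies in a measurable space $\mathcal Y$ with measurable singletons. Its marginal law is $\nu$, and its conditional law is $F(\cdot|x)$. We write $\nu(u)=\int u\,d\nu$.

Fix $A\ge2$, $L>0$ and $s>d/2$, and put
$$\sigma=s/d,\qquad \gamma=\sigma-1/2>0 .$$
For $f$ on $\mathcal X$, let $[f]_s$ be the infimum of $\|\tilde f\|_{H^s(\mathbb R^d)}$ over continuous $\tilde f$ such that $f-\tilde f$ is constant on $\mathcal X$.

**Assumption X** (Covariates). The support $\mathcal X$ is a fixed compact convex set with nonempty interior, and $A^{-1}\le \operatorname{vol}(\mathcal X)f_X\le A$ on $\mathcal X$.

**Assumption Y** (Conditional distribution).

(i) $F(B|x)\le A\nu(B)$ for all measurable $B$ and all $x\in\mathcal X$.

(ii) $[F(g|\cdot)]_s\le L$ for all $g\in\mathcal G$.

**Assumption G** (Regressands). $\mathcal G$ is a countable class of measurable functions $\mathcal Y\to[0,1]$, not all constant. It is Euclidean: for every probability measure $\mu$ and $\epsilon\in(0,1]$, it contains an $\epsilon$-net in $L_2(\mu)$ of size at most $A_0\epsilon^{-v}$.

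These assumptions are in force unless stated otherwise. Neither $f_X$ nor $\nu$ is known, and no smoothness in the response is required. Assumption Y(i) bounds the joint density by a multiple of the product of the marginals. Proposition 1 shows that it cannot be dropped. Countability only ensures measurability, and in the examples we use rational parameters.

Let $\mathcal P$ be the set of laws satisfying Assumptions X and Y. The minimax risk is
$$R_n=\inf_{\hat F}\sup_{\mathcal P}\ \mathbb E\int_{\mathcal X}\sup_{g\in\mathcal G}|\hat F(g|x)-F(g|x)|\,dx .$$
The discrepancy of $\mathcal G$ is
$$D(m)=\sup_{S\subset\mathcal Y,\ |S|\le m}\ \min_{\chi\in\{-1,1\}^S}\ \sup_{g\in\mathcal G}\Big|\sum_{y\in S}\chi(y)g(y)\Big| .$$
It is nondecreasing, and it satisfies $0<D(m)\le m$ and $D(2m)\le2D(m)$. Our rate is
$$\Delta_n=\max_{m\ge1}\Delta_n(m),\qquad 
\Delta_n(m)=m^{-\gamma}\min\Big\{1,\frac{m^\gamma D(m)}{\sqrt n}\Big\}^{\frac{2\sigma}{2\sigma+1}} .\tag{1}$$
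The term $m=1$ has the order $n^{-\sigma/(2\sigma+1)}$ of a single regression. Since $\Delta_n(m)=m^{-\gamma}$ once $m^\gamma D(1)\ge\sqrt n$, the maximum is attained at some $m$ bounded by a fixed polynomial in $n$.

Constants $c,C>0$ depend only on $\mathcal X,s,A,L,\mathcal G$. We write $a_n\preceq b_n$ if $a_n\le C(\log n)^Cb_n$ for $n\ge2$, and $a_n\approx b_n$ if this holds in both directions. The same notation applies to sequences in $m$. The set $\operatorname{aco}\mathcal G$ consists of the finite sums $\sum c_jg_j$ with $g_j\in\mathcal G$ and $\sum|c_j|\le1$.

## 3 Uniform Bias Bound

Let $W_i(x,h)$ be the weights of the local polynomial estimator of degree $q=\lceil s\rceil-1$ with the uniform kernel on the ball $B(x,h)$. For $1<s\le2$, this is local linear regression. Call the design *regular at $h$* if, for all $x\in\mathcal X$, the fit is unique and
$$\max_i|W_i(x,h)|\le \frac{C}{nh^d},\qquad\sum_i|W_i(x,h)|\le C,$$
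with $C$ as in Lemma B.2. The conditional bias for a regressand $u$ is
$$\operatorname{Bias}_h(u|x)=\sum_iW_i(x,h)F(u|X_i)-F(u|x).$$

For one $g$, the integrated bias is $O(h^s)$. For the supremum over $g$, Sobolev embedding gives only $O(h^{s-d/2})$. We therefore split each regressand into a part with small uniform bias and a part with small variance.

The first lemma is a version of the volume argument of Lovász et al. (1986). A closely related eigenvalue bound is due to Larsen (2019).

**Lemma 1.** Let $\mu$ and $\pi$ be finitely supported probability measures on $\mathcal Y$ and $\mathcal G$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\sum_g\pi(g)\,g\otimes g$ on $L_2(\mu)$. For all $m\ge1$,
$$\sum_{j\ge m}\lambda_j\le \frac{18D(m)^2}{m},\qquad\lambda_m\le\frac{72D(m)^2}{m^2}.$$

The second lemma is a ridge form of the equivalence theorem of Kiefer and Wolfowitz (1960).

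**Lemma 2.** Let $\mathcal G_0$ be a finite family in a finite-dimensional Hilbert space, and let $\lambda>0$. There is a probability measure $\pi$ on $\mathcal G_0$ such that, with $\Sigma=\sum_g\pi(g)\,g\otimes g$,
$$\langle g,(\Sigma+\lambda)^{-1}g\rangle\le\kappa:=\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}\qquad\text{for all }g\in\mathcal G_0 .$$
Equality holds on the support of $\pi$.

**Theorem 1.** Let $\mu$ be a finitely supported probability measure, $\mathcal G_0\subset\mathcal G$ a finite set, and $m\ge1$. From these one can construct functions $g_m\in\sqrt{19m}\operatorname{aco}\mathcal G$, for $g\in\mathcal G_0$, such that
$$\mu\big((g-g_m)^2\big)\le19D(m)^2/m .$$
For every law in $\mathcal P$ and every design regular at $h\le1$,
$$\int_{\mathcal X}\max_{g\in\mathcal G_0}|\operatorname{Bias}_h(g_m|x)|\,dx\le C\sqrt m\,h^s,\qquad
\sup_{g\in\mathcal G,\,x\in\mathcal X}|\operatorname{Bias}_h(g|x)|\le Ch^{s-d/2}.$$

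The proof bounds a supremum over regressands by an average under $\pi$, as in Pietsch's domination theorem for 2-summing operators.

## 4 Uniform Convergence Rate

Halving $n$ changes $\Delta_n$ by a bounded factor. By splitting the sample, we may thus assume that an independent sample of $n$ responses is available. Let $\nu_n$ be its empirical law, and write $\ell=\log n$.

We apply Theorem 1 with $\mu=\nu_n$. The approximants can be of size $\sqrt m$, so a small residual on the auxiliary sample need not have small variance under $\nu$. We control its Huber loss instead. Let $H_t(z)=z^2/(2t)$ for $|z|\le t$, and $H_t(z)=|z|-t/2$ otherwise.

**Lemma 3.** For $n\ge3$, $1\le m\le n$ and $t,\rho>0$,
$$\mathbb E\sup_{u\in\rho\operatorname{aco}\mathcal G}\big\{\nu(H_t(u))-2\nu_n(H_t(u))\big\}\le C\Big(\frac{tm}{n}+\frac{\rho\,\ell^2D(m)}{\sqrt{mn}}\Big).$$

For $m=1,2,4,\dots$, define
$$M_m=\Big(\frac{nm^2}{D(m)^2}\Big)^{\frac1{2\sigma+1}},\qquad h_m^d=\frac{\ell^2}{M_m},\qquad t_m=D(m)\sqrt{\frac{n}{mM_m}} .$$
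Let $m_*$ be the largest power of two with $m\le M_m\le n$. It exists for large $n$. Because $M_m\le M_{2m}\le2M_m$, both inequalities also hold at every smaller power of two. The estimator has three steps.

1. Choose a $1/n$-net $\mathcal G_0\subset\mathcal G$ in $L_2(\nu_n)$ with at most $A_0n^v$ elements.

2. Using Theorem 1, write each $g\in\mathcal G_0$ as a sum of *pieces*,
$$g=g_1+\sum_{m=2,4,\dots,m_*}(g_m-g_{m/2})+(g-g_{m_*}).$$
The displayed pieces have *levels* $1$, $m$ and $m_*$, respectively.

3. Clip each piece of level $m$ to $[-t_m,t_m]$ and regress it on $X$ with bandwidth $h_m$. Add the fits and clip the sum to $[0,1]$. For $g\notin\mathcal G_0$, use the estimate for a nearest member of $\mathcal G_0$.

A fit that is not unique is set to zero.

**Theorem 2.** For every $s>d/2$, the risk of this estimator over $\mathcal P$ is at most $C(\log n)^{2\sigma+3}\Delta_n$. In particular, $R_n\preceq\Delta_n$.

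## 5 Minimax Lower Bound

**Theorem 3.** For every $s>d/2$ and all $m,n\ge1$,
$$R_n\ge c\,(\log 2m)^{-3/2}\min\{\Delta_n(m),\,D(m)/m\}.$$

Theorems 2 and 3 give the main results of the paper.

**Corollary 1.** For every $s>d/2$,
$$R_n\approx n^{-s/(2s+d)}\quad\text{if and only if}\quad D(m)\preceq m^{1/2-d/(4s)} .$$

**Corollary 2.** If $s\ge3d/2$, then $R_n\approx\Delta_n$. If $D(m)\approx m^\beta$, the condition $s\ge(3/2-\beta)d$ suffices, and
$$R_n\approx n^{-\sigma/(2\sigma+1)}+n^{-\gamma/(2\gamma+2\beta)} .$$

The second term balances $m^{-\gamma}$ against $D(m)/\sqrt n$. The usual bound for one bandwidth $h=m^{-1/d}$ balances $m^{-\gamma}$ against $\sqrt{m/n}$. Thus $\sqrt m$, the imbalance of a random coloring of $m$ points, is replaced by the imbalance of the best coloring.

We turn to two examples with $\mathcal Y=\mathbb R^k$. In both, the worst-case $L_2$ covering numbers have order $\epsilon^{-2k}$.

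**Corollary 3.** Let $\mathcal G$ consist of the orthant indicators $\mathbf 1\{Y\le y\}$. Then $R_n\approx n^{-s/(2s+d)}$ for every $k\ge1$ and $s>d/2$.

**Theorem 4.** Let $\mathcal G$ consist of the half-space indicators $\mathbf 1\{a^\top Y\le b\}$, with $k\ge2$. Then $R_n\approx n^{-\alpha}$, where
$$\alpha=\begin{cases}\dfrac{\sigma}{2\sigma+1},&\sigma\ge \dfrac k2,\\[2mm] \dfrac{2\sigma-1}{4\sigma-2/k},&\dfrac12+\dfrac1k\le\sigma\le \dfrac k2,\\[2mm] \dfrac{\sigma}{\sigma+1+k/2},&\dfrac12<\sigma<\dfrac12+\dfrac1k.\end{cases}$$
The lower bound holds even if $X$ is known to be uniform and $Y$ is known to be uniform on a ball.

For example, take $s=2$ and $d=1$. Half-spaces have exponent $2/5$ for $k\le4$ and the smaller exponent $3k/(8k-2)$ for $k\ge5$.

In the third regime, half-spaces have a polynomially faster rate than $\Delta_n$. Some restriction on $s$ is therefore necessary in Corollary 2. For $d/2<s<3d/2$, we do not determine the rate of every class that fails the condition of Corollary 1.

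Finally, without the bound on the density ratio, no amount of smoothness makes half-planes free.

**Proposition 1.** Let $\mathcal G$ consist of the half-plane indicators in $\mathbb R^2$, and drop Assumption Y(i). For every $s>d/2$, the minimax risk is at least $cn^{-\gamma/(2\gamma+1)}$.

## Appendix A. Proofs

**Proof of Lemma 1.** Let $T=\sum_{j\ge m}\lambda_j$, and assume $T>0$. Put $k_y=(g(y))_g\in L_2(\pi)$. The operator $\int k_y\otimes k_y\,d\mu(y)$ has the same nonzero eigenvalues $\lambda_j$. Hence the $\mu$-average of $\operatorname{dist}(k_y,V)^2$ is at least $T$ for every subspace $V$ of dimension below $m$. Choosing points one at a time, we obtain distinct $y_1,\dots,y_m$ whose Gram matrix $\mathbf K=(\langle k_{y_i},k_{y_j}\rangle)$ has $\det\mathbf K\ge T^m$.

Put $\|z\|=\sup_g|\sum_iz_ig(y_i)|$, so that $z^\top\mathbf Kz\le\|z\|^2$. Given $z\in2^{-j}\mathbb Z^m$, take an optimal coloring $\chi$ of the points at which $2^jz_i$ is odd, and extend it by zero. Then $z+2^{-j}\chi\in2^{-j+1}\mathbb Z^m$ and $\|2^{-j}\chi\|\le2^{-j}D(m)$. By iteration, every dyadic vector is within distance $D(m)$ of $\mathbb Z^m$.

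The integer translates of the compact ellipsoid $\{z^\top\mathbf Kz\le D(m)^2\}$ therefore cover $\mathbb R^m$, and its volume is at least one. The unit ball has volume at most $(18/m)^{m/2}$. Thus $T^m\le\det\mathbf K\le(18D(m)^2/m)^m$.

The second bound follows by applying the first at $\lceil m/2\rceil$. ∎

**Proof of Lemma 2.** Choose $\pi$ to maximize $\log\det(\Sigma+\lambda)$. The derivative toward the point mass at $g$ is $\langle g,(\Sigma+\lambda)^{-1}g\rangle-\kappa$. These derivatives are nonpositive, and their $\pi$-average is zero. ∎

**Proof of Theorem 1.** Apply Lemma 2 in $L_2(\mu)$ with $\lambda=D(m)^2/m^2$. By Lemma 1,
$$\kappa\le m+\lambda^{-1}\sum_{j\ge m}\lambda_j\le19m .$$
For $g\in\mathcal G_0$, let $f=(\Sigma+\lambda)^{-1}g$ and $a_g(g')=\langle g',f\rangle$. Define on all of $\mathcal Y$
$$g_m=\sum_{g'}\pi(g')a_g(g')\,g' .$$
In $L_2(\mu)$ we have $g_m=\Sigma f$ and $g-g_m=\lambda f$. Hence
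$$\sum_{g'}\pi(g')a_g(g')^2+\lambda^{-1}\mu\big((g-g_m)^2\big)=\langle f,(\Sigma+\lambda)f\rangle\le19m .$$
This gives the approximation bound and $\sum\pi|a_g|\le\sqrt{19m}$.

By linearity and the Cauchy–Schwarz inequality,
$$\max_{g\in\mathcal G_0}|\operatorname{Bias}_h(g_m|x)|^2\le19m\sum_{g'}\pi(g')|\operatorname{Bias}_h(g'|x)|^2 .$$
The weights reproduce polynomials of degree $q$. In the notation of Lemma B.1, it follows that $|\operatorname{Bias}_h(g|x)|\le C\operatorname{osc}(F(g|\cdot),x,h)$ for all $g\in\mathcal G$. Both bias bounds now follow from that lemma. ∎

**Proof of Lemma 3.** In this proof, $Y_1,\dots,Y_n$ denotes the auxiliary sample.

*Step 1: symmetrization.* We use offset symmetrization, as in Liang et al. (2015). For an independent copy $\nu_n'$,
$$\nu_n'-2\nu_n=\tfrac32(\nu_n'-\nu_n)-\tfrac12(\nu_n'+\nu_n).$$
Introduce independent random signs $\varepsilon_i$, separate the two samples, and apply Fact B.3. The expectation in the lemma is then at most $n^{-1}\mathbb EZ$, where
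$$Z=\sup_{u\in\rho\operatorname{aco}\mathcal G}\sum_i\big\{3\varepsilon_iu(Y_i)-H_t(u(Y_i))\big\}\le 3\rho n .$$
For $|a|\le1$ we have $ab-H_t(b)\le ta^2/2$. Therefore every $z\in\mathbb R^n$ with $\|z\|_\infty\le1/3$ satisfies
$$Z\le\tfrac92t\|z\|_2^2+3\rho\sup_g\Big|\sum_i(\varepsilon_i-z_i)g(Y_i)\Big| .\tag{A.1}$$

*Step 2: a matrix decomposition.* Condition on the sample. Let $\mathbf G=(g(Y_i))$, with rows indexed by a $1/n$-net in $L_2(\nu_n)$ of size at most $A_0n^v$. Write $\|\cdot\|_{\rm row}$ for the largest Euclidean norm of a row. With $\gamma_2$ the factorization norm of Fact B.4, we claim that there is a decomposition $\mathbf G=\mathbf G_1+\mathbf G_2$ with
$$\gamma_2(\mathbf G_1)+\sqrt{m/n}\,\|\mathbf G_2\|_{\rm row}\le\Gamma:=C\ell D(m).\tag{A.2}$$

Identify probability vectors with diagonal matrices. By Fact B.4, the left side of (A.2) is the maximum over probability vectors $\pi,\pi',\mu$ of
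$$\|\pi^{1/2}\mathbf G_1\mu^{1/2}\|_*+\sqrt m\,\|\pi'^{1/2}(\mathbf G-\mathbf G_1)\nu_n^{1/2}\|_F .$$
This function is continuous, convex in $\mathbf G_1$, and concave in $(\pi,\pi',\mu)$. By Sion's minimax theorem, it suffices to choose $\mathbf G_1$ for fixed weights.

Let $\bar\pi=(\pi+\pi')/2$ and $\bar\mu=(\mu+\nu_n)/2$. Let $P$ project on the leading $m$ right singular vectors of $\bar\pi^{1/2}\mathbf G\bar\mu^{1/2}$, and take $\mathbf G_1=\mathbf G\bar\mu^{1/2}P\bar\mu^{-1/2}$. By Lemma 1, the two terms are at most $C\sum_{j\le m}D(j)/j$ and $CD(m)$. This proves (A.2).

*Step 3: the choice of $z$.* Write $\mathbf G_1=\mathbf{UV}$, where the rows of $\mathbf U$ have norm at most $\Gamma$ and the columns of $\mathbf V$ have norm at most one. Put $\tau^2=54\ell n/m$. Let $\Pi$ be the spectral projection of $\mathbf V^\top\mathbf V$ on the eigenvalues above $\tau^2$. Then
$$\Pi_{ii}\le\tau^{-2},\qquad\|\mathbf G(I-\Pi)\|_{\rm row}\le\Gamma\tau+\Gamma\sqrt{n/m}\le2\Gamma\tau .$$

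Take $z=\Pi\varepsilon$. We have $\mathbb E\|z\|_2^2=\operatorname{tr}\Pi\le m$. Hoeffding's inequality gives
$$\mathbb P(\|z\|_\infty>1/3)\le2ne^{-\tau^2/18}\le2n^{-2}.$$
Since $\|\varepsilon-z\|_2\le\sqrt n$, passing to the net changes the supremum in (A.1) by at most one. The sub-Gaussian maximal inequality bounds its expectation by
$$1+C\Gamma\tau\sqrt\ell\le C\ell^2D(m)\sqrt{n/m}.$$
Use (A.1) when $\|z\|_\infty\le1/3$, and $Z\le3\rho n$ otherwise. ∎

**Proof of Theorem 2.** We may take $n$ large, so that every $h_m\le1$. There are $O(\ell)$ levels, and $nh_m^d\ge\ell^2$ at each. By Lemma B.2, we may restrict attention to designs that are regular at all these bandwidths, at a cost $O(\ell/n^2)$.

For a level $m$, write $M,h,t$ for $M_m,h_m,t_m$. The condition $m\le M$ is equivalent to $m^\gamma D(m)\le\sqrt n$. The definitions give
$$e_m:=\Delta_n(m)=\sqrt m\,M^{-\sigma}=\frac{tM}{n}=\frac{D(m)^2}{mt}\ge\frac{D(m)}{\sqrt n}.$$

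*Step 1: the size of the pieces.* By Theorem 1, every piece $u$ of level $m$ lies in $9\sqrt m\operatorname{aco}\mathcal G$ and has $\nu_n(u^2)\le CD(m)^2/m$. Hence $\nu_n(H_t(u))\le Ce_m$. Let $b_m$ be the maximum of $\nu(H_t(u))$ over these pieces. Lemma 3 and $m\le M$ give
$$\mathbb Eb_m\le C\ell^2e_m .$$

*Step 2: the stochastic term.* Condition on the design and the auxiliary sample. The clipped piece $\bar u$ satisfies $\bar u^2\le2tH_t(u)$ and $|u-\bar u|\le H_t(u)$. Its fit differs from $F(u|x)$ by
$$\sum_iW_i\{\bar u(Y_i)-F(\bar u|X_i)\}+\sum_iW_iF(\bar u-u|X_i)+\operatorname{Bias}_h(u|x).$$
By Assumption Y(i), the second sum is at most $Cb_m$ in absolute value.

The first sum has independent centered terms bounded by $Ce_m/\ell^2$. By Assumption Y(i) again, its variance is at most $Cb_me_m/\ell^2$. There are at most $Cn^v$ pieces. For each $x$, Bernstein's inequality therefore bounds the expected maximum of its absolute value by $C(\sqrt{b_me_m}+e_m)\le C(b_m+e_m)$.

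*Step 3: the bias.* For all pieces except the last, Theorem 1 bounds the integrated maximal bias by $C\sqrt m\,h^s=C\ell^{2\sigma}e_m$.

Consider $u=g-g_{m_*}$, and put $m=m_*$. By the maximality of $m_*$, either $M<2m$ or $M>n/2$. In the first case, Theorem 1 gives the bound
$$C(h^{s-d/2}+\sqrt m\,h^s)\le C\ell^{2\sigma}e_m .$$
In the second case, $t\le2e_m$. Since $|u|\le H_t(u)+t/2$, we get $\sup_x|F(u|x)|\le A(b_m+e_m)$. The bias is then at most $C(b_m+e_m)$.

*Step 4: the net.* Lemma 3 with $m=1$ and $t=1/n$ gives
$$\mathbb E\sup_{u\in2\operatorname{aco}\mathcal G}\{\nu(|u|)-2\nu_n(|u|)\}\le C\ell^2/\sqrt n .\tag{A.3}$$
Because $|F(u|x)|\le A\nu(|u|)$, replacing $g$ by a nearest member of $\mathcal G_0$ adds at most $C\ell^2/\sqrt n\le C\ell^2\Delta_n$ to the risk. Summing over the levels completes the proof. ∎

The lower bounds use the following construction.

**Lemma A.1.** Let $\nu$ be a probability measure on $\mathcal Y$. Suppose that $\psi_1,\dots,\psi_K$ satisfy $\nu(\psi_j)=0$, $\nu(\psi_j^2)\le1$ and $|\psi_j|\le B$. Suppose also that, for some $\epsilon>0$,
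$$\min_j\sup_g|\nu(g\psi_j)|\ge\epsilon,\qquad\sup_g\sum_j\nu(g\psi_j)^2\le\Lambda\epsilon^2 .$$
Then, for every real $M\ge K$,
$$R_n\ge c\min\big\{\sqrt{K/\Lambda}\,M^{-\sigma},\ \epsilon\sqrt{M/n},\ \epsilon/B\big\}.$$
The bound uses only laws with $X$ uniform and $Y\sim\nu$.

*Proof.* Divide a fixed cube in $\mathcal X$ into $M'$ congruent cubes $Q$, with $M\le M'\le2^dM$. Assign to each an index $j(Q)$, using no index more than $2M'/K$ times.

Fix a nonzero smooth $\phi$, compactly supported in the open unit cube, with $|\phi|\le1$ and $\int\phi=0$. Let $\phi_Q$ be its translate and dilate to $Q$. Then
$$\Big[\sum_Qc_Q\phi_Q\Big]_s\le CM^\gamma\Big(\sum_Qc_Q^2\Big)^{1/2}.\tag{A.4}$$
The corresponding bound at integer orders follows from the disjoint supports, and interpolation gives (A.4).

Let $\delta$ be a small constant times the minimum in the statement. For $\omega\in\{-1,1\}^{M'}$, take $X$ uniform and
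$$F_\omega(dy|x)=\Big(1+\frac\delta\epsilon\sum_Q\omega_Q\phi_Q(x)\psi_{j(Q)}(y)\Big)\nu(dy).$$
The density lies in $[1/2,3/2]$, and the marginal law of $Y$ is $\nu$. By (A.4),
$$[F_\omega(g|\cdot)]_s\le C\delta M^\sigma\sqrt{\Lambda/K}\le L .$$
All these laws therefore belong to $\mathcal P$.

Changing one sign gives sample laws with Kullback–Leibler divergence at most $Cn\delta^2/(\epsilon^2M)\le1/2$. Choose $g_Q$ with $|\nu(g_Q\psi_{j(Q)})|\ge\epsilon/2$. On $Q$, the function $F_\omega(g_Q|\cdot)$ depends only on $\omega_Q$, and its two versions are at $L_1(Q)$ distance at least $c\delta/M$. The loss is at least
$$\sum_Q\int_Q|\hat F(g_Q|x)-F_\omega(g_Q|x)|\,dx .$$
Assouad's lemma (Tsybakov, 2009, Section 2.7) gives $R_n\ge c\delta$. ∎

**Proof of Theorem 3.** Write $D=D(m)$ and $\ell_m=\log2m$. We construct functions for Lemma A.1 with
$$K\le m,\qquad B=\sqrt{2m},\qquad\Lambda\le C\ell_m,\qquad K\epsilon^2\ge cD^2/\ell_m^3 .\tag{A.5}$$
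Let $C_1$ be a large constant. If $D\le C_1\ell_m^{3/2}$, take $K=1$, let $\nu$ be uniform on two fixed points distinguished by $\mathcal G$, and let $\psi_1=\pm1$ on them. We now assume $D>C_1\ell_m^{3/2}$.

*Step 1: a large eigenvalue.* Choose a set $S$ of at most $m$ points with discrepancy at least $D/2$. Choose $\mathcal G_0\subset\mathcal G$, of size at most $A_0m^{3v}$, that approximates every $g$ within $m^{-2}$ on $S$. The matrix $\mathbf G=(g(y))_{g\in\mathcal G_0,y\in S}$ has discrepancy at least $D/2-1$. By Fact B.4, there are probability vectors $\pi',\mu$ with
$$\|\pi'^{1/2}\mathbf G\mu^{1/2}\|_*\ge cD/\sqrt{\ell_m}.$$

Let $\nu$ be the average of $\mu$ and the uniform law on $S$. Replacing $\mu$ by $\nu$ reduces this trace norm by a factor of at most $\sqrt2$. Replacing each row $g$ by $g^\circ=g-\nu(g)$ reduces it by at most one more unit.

Hence the eigenvalues $\lambda_j'$ of $\Sigma'=\sum\pi'(g)g^\circ\otimes g^\circ$ on $L_2(\nu)$ satisfy $\sum_{j\le m}(\lambda_j')^{1/2}\ge cD/\sqrt{\ell_m}$. For some $j\le m$, the number $\lambda=\lambda_j'$ therefore satisfies
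$$j^2\lambda\ge cD^2/\ell_m^3 .$$

*Step 2: the optimal design.* Apply Lemma 2 with this $\lambda$ to the centered functions, in the mean-zero subspace of $L_2(\nu)$. It yields $\pi$, $\Sigma$ and $\kappa\le m$. Let $P$ project on the leading $j$ eigenvectors of $\Sigma'$. Then
$$\kappa\ge\operatorname{tr}\Sigma'(\Sigma+\lambda)^{-1}\ge\lambda\operatorname{tr}P(\Sigma+\lambda)^{-1}=j-\operatorname{tr}P\Sigma(\Sigma+\lambda)^{-1}\ge j-\kappa ,$$
so $\kappa\ge j/2$. Put $K=\lceil\kappa\rceil\le2\kappa$ and $\epsilon=\sqrt{\lambda\kappa}$. Then $K\epsilon^2\ge\lambda j^2/4$, as (A.5) requires.

For $g$ in the support of $\pi$, define
$$\psi_g=\sqrt{\lambda/\kappa}\,(\Sigma+\lambda)^{-1}g^\circ$$
on $S$, and set it to zero elsewhere. Lemma 2 gives $\nu(\psi_g^2)\le1$ and $\nu(g\psi_g)=\epsilon$. Also $\nu(\psi_g)=0$. Every point of $S$ has mass at least $1/(2m)$, so $|\psi_g|\le\sqrt{2m}$.

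For $g'\in\mathcal G_0$, the Cauchy–Schwarz inequality for the form $(\Sigma+\lambda)^{-1}$ gives $|\nu(g'\psi_g)|\le\epsilon$. Moreover,
$$\sum_g\pi(g)\nu(g'\psi_g)^2=\frac\lambda\kappa\big\langle g'^\circ,(\Sigma+\lambda)^{-1}\Sigma(\Sigma+\lambda)^{-1}g'^\circ\big\rangle\le\frac{\epsilon^2}\kappa .$$

*Step 3: sampling.* Draw $K$ independent regressands from $\pi$, and call the corresponding functions $\psi_1,\dots,\psi_K$. For fixed $g'\in\mathcal G_0$, the variables $\nu(g'\psi_i)^2/\epsilon^2$ lie in $[0,1]$, and their means sum to at most two. The exponential of their sum has expectation at most $e^4$. Some draw therefore satisfies
$$\max_{g'\in\mathcal G_0}\sum_i\nu(g'\psi_i)^2\le(4+\log|\mathcal G_0|)\epsilon^2 .$$
Passing to $\mathcal G$ at most doubles this bound and adds $2Km^{-4}$. The latter is at most $C\epsilon^2$, since $\epsilon^2\ge c/m$. This proves (A.5).

*Step 4: conclusion.* Apply Lemma A.1 with $M=KT$, where $T\ge1$. Since $K\le m$,
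$$R_n\ge c\,\ell_m^{-3/2}\min\{m^{-\gamma}T^{-\sigma},\ D\sqrt{T/n},\ D/m\}.$$
The maximum over $T\ge1$ of the minimum of the first two terms is $\Delta_n(m)$. ∎

**Proof of Corollary 1.** By (1),
$$\Delta_n(m)\le n^{-\frac{\sigma}{2\sigma+1}}\Big(\frac{D(m)}{m^{1/2-d/(4s)}}\Big)^{\frac{2\sigma}{2\sigma+1}},\tag{A.6}$$
with equality when $m^\gamma D(m)\le\sqrt n$. Suppose the discrepancy condition holds. The maximizing $m$ in (1) is at most polynomial in $n$, so Theorem 2 gives the upper bound. Theorem 3 with $m=1$ gives the lower bound.

Conversely, fix an integer $b\ge\max\{8,2\gamma+2\}$ and take $n=m^b$. Then (A.6) is an equality, and
$$\Delta_n(m)\le mn^{-1/4}\le CD(m)/m .$$
Theorem 3 gives $\Delta_n(m)\le C(\log2m)^{3/2}R_n$. If $R_n\preceq n^{-\sigma/(2\sigma+1)}$, the ratio in (A.6) is thus bounded by a constant times a power of $\log 2m$. ∎

**Proof of Corollary 2.** We always have $\Delta_n(m)\le m^{-\gamma}$. Under either hypothesis, $m^{-\gamma}\preceq D(m)/m$. Theorem 3 at the maximizing $m$ then matches Theorem 2.

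If $D(m)\approx m^\beta$, then up to logarithms $\Delta_n(m)$ is a monomial in $m$ for $m\le n^{1/(2\gamma+2\beta)}$, and it decreases afterward. The two endpoints give the stated terms. ∎

**Proof of Corollary 3.** Combine Corollary 1 with Fact B.5(i). ∎

**Proof of Theorem 4.**

*Step 1: the upper bound.* By Fact B.5(ii), $D(m)\asymp m^{\beta}$ with $\beta=1/2-1/(2k)$. Theorem 2 and the preceding evaluation of $\Delta_n$ cover the first two regimes.

In the third regime, put $\delta=n^{-\alpha}$. Replace $g_m$ by a nearest element of an $m^{-1/k}$-net of $\mathcal G$ in $L_1(\nu_n)$. By Fact B.5(iii), the net can be taken of size at most $Cm$. These approximants satisfy Theorem 1 with other constants. Indeed, $\nu_n((g-g_m)^2)\le m^{-1/k}$, and a maximum of $Cm$ squared biases is at most their sum.

Stop the decomposition at a power of two $m_0\asymp\delta^{-k}$. Then
$$M_{m_0}\asymp\delta^{-(1+k/2)/\sigma}=n\delta,\qquad e_{m_0}\asymp\delta .$$
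Since $\sigma<1/2+1/k$, we have $m_0\le M_{m_0}\le n$ for large $n$. Also
$$e_m\asymp n^{-\sigma/(2\sigma+1)}m^{(1/2-\sigma/k)/(2\sigma+1)}\le C\delta\qquad\text{for }m\le m_0 .$$
Estimate the last piece $g-g_{m_0}$ by zero. By (A.3), this costs at most $C(\delta+\ell^2/\sqrt n)$. The proof of Theorem 2 applies to the other pieces and gives $R_n\preceq\delta$.

*Step 2: the lower bound.* We use localized ridge functions, similar to the ridgelets of Candès (1999). Let $\nu$ be uniform on the ball of radius three. Let $\varphi\ne0$ be bounded, supported on $[-1,1]$, and orthogonal there to polynomials of degree below $k$. Let $\zeta\ge0$ be a nonzero smooth radial function supported in the unit ball of $\mathbb R^{k-1}$.

Fix $\eta\in(0,1]$. For $\theta$ in a maximal $\eta$-separated subset of the unit sphere and $t\in\eta\mathbb Z\cap[0,1]$, set
$$\psi_{\theta,t}(y)=c\,\eta^{-1/2}\varphi\Big(\frac{\theta^\top y-t}{\eta}\Big)\,\zeta\big(y-(\theta^\top y)\theta\big).$$
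There are $K\asymp\eta^{-k}$ such functions. They have mean zero, second moment at most one, and supremum at most $C\eta^{-1/2}$. Some partial integral of $\varphi$ is nonzero, so half-spaces with normal $\theta$ show that we may take $\epsilon=c\eta^{1/2}$.

It remains to bound $\Lambda$. Let $g=\mathbf 1\{a^\top y\le b\}$ with $|a|=1$, and put $w=(1-(a^\top\theta)^2)^{1/2}$. The function $\Xi(r)=\int_{z_1\le r}\zeta(z)\,dz$ has bounded derivatives of all orders. For $w>0$,
$$\nu(g\psi_{\theta,t})=c\,\eta^{1/2}\int\varphi(z)\,\Xi\Big(\frac{b-(t+\eta z)a^\top\theta}{w}\Big)dz .$$
Taylor's theorem and the vanishing moments, together with the trivial bound when $w\le\eta$, give
$$|\nu(g\psi_{\theta,t})|\le C\eta^{1/2}(1+w/\eta)^{-k}.$$
This integral vanishes unless $|b-ta^\top\theta|\le\eta+w$, which leaves at most $C(1+w/\eta)$ values of $t$. At most $C2^{i(k-1)}$ directions have $w\le2^i\eta$. Hence
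$$\sum_{\theta,t}\nu(g\psi_{\theta,t})^2\le C\eta\sum_{i\ge0}2^{i(k-1)}2^{i(1-2k)}\le C\eta .$$

Thus $\Lambda\le C$. For $M\ge K$, Lemma A.1 yields
$$R_n\ge c\min\{\eta^{-k/2}M^{-\sigma},\ \sqrt{\eta M/n},\ \eta\}.$$
In the first regime, take $\eta=1$ and $M\asymp n^{1/(2\sigma+1)}$. In the second, take $M=K\asymp n^{1/(2\sigma-1/k)}$. In the third, take $\eta=n^{-\alpha}$ and $M=n\eta$. Each choice gives $R_n\ge cn^{-\alpha}$. ∎

**Proof of Proposition 1.** Take $X$ uniform, and take $M\asymp n^{1/(2\gamma+1)}$ cubes and bumps $\phi_Q$ as in Lemma A.1. Let $\chi_Q$ be rescaled smooth cutoffs with values in $[0,1]$, supported in $Q$ and equal to one on the support of $\phi_Q$.

Choose disjoint intervals $J_Q\subset[0,\pi)$. Let $\nu_Q$ be the law of $e^{TU}(\cos\Theta,\sin\Theta)$, where $U$ and $\Theta$ are independent and uniform on $[0,1]$ and $J_Q\cup(J_Q+\pi)$. Define $\nu_0$ in the same way, with $\Theta$ uniform on the circle. Let $\psi_Q$ equal $1$ and $-1$ when the angle lies in the two halves of $J_Q$, and zero otherwise. With $\delta=cM^{-\gamma}$, put
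$$F_\omega(\cdot|x)=\nu_0+\sum_Q\chi_Q(x)(\nu_Q-\nu_0)+\delta\sum_Q\omega_Q\phi_Q(x)\psi_Q\nu_Q .$$

Up to complements and null sets, a half-plane has the form $H=\{a^\top y>b\}$ with $|a|=1$ and $b\ge0$. Put $z=a^\top(\cos\Theta,\sin\Theta)$. Given $\Theta$, the probability of $H$ is within $\big|\log|z|\big|/T$ of $p\,\mathbf 1\{z>0\}$, where $p\in[0,1]$ depends only on $b$ and $T$.

Let $T\to\infty$ with $n$ fixed. Uniformly in $H$, we have $\nu_Q(H)-\nu_0(H)\to0$ for every $Q$, and $\nu_Q(\psi_Q\mathbf 1_H)\to0$ for all but at most one $Q$. By (A.4) and its analogue for $\chi_Q$,
$$[F_\omega(H|\cdot)]_s\le C\delta M^\gamma+o(1)\le L$$
for large $T$.

Changing one sign gives divergence at most $Cn\delta^2/M\le1/2$. A half-plane whose boundary passes through the origin and bisects $J_Q$ has $|\nu_Q(\psi_Q\mathbf 1_H)|=1/4$. The last part of the proof of Lemma A.1 now gives the lower bound $c\delta$. ∎

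## Appendix B. Preliminary Results

The two lemmas are standard, and we include short proofs. Let $\operatorname{osc}(f,x,h)$ be the infimum of $\sup_{B(x,h)\cap\mathcal X}|f-P|$ over polynomials $P$ of degree at most $q$.

**Lemma B.1.** For $h\le1$,
$$\|\operatorname{osc}(f,\cdot,h)\|_{L_2(\mathcal X)}\le C[f]_sh^s,\qquad\sup_x\operatorname{osc}(f,x,h)\le C[f]_sh^{s-d/2}.$$

*Proof.* For $u\in H^s$, put $u^*(z)=\sup_{B(z,1)}|u|$. Sobolev embedding gives $\|u^*\|_\infty\le C\|u\|_{H^s}$. It also gives $u^*(z)\le C\|\chi(\cdot-z)u\|_{H^s}$ for a fixed smooth cutoff $\chi$. Squaring, integrating in $z$, and using Plancherel's theorem gives $\|u^*\|_2\le C\|u\|_{H^s}$.

Let $\tilde f$ be as in the definition of $[f]_s$, and split $\tilde f(h\,\cdot)$ into frequencies below and above one. The high part has $H^s$ norm at most $Ch^{s-d/2}\|\tilde f\|_{H^s}$. So does each derivative of order $q+1\ge s$ of the low part. Approximate the low part by its Taylor polynomial, apply the bounds on $u^*$, and rescale. ∎

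The next proof uses the inner-ball condition of Fan and Guerre (2016), which holds by convexity.

**Lemma B.2.** If $h\le1$ and $nh^d\ge\log^2n$, the design is regular at $h$ with probability at least $1-Cn^{-2}$.

*Proof.* Cover $\mathcal X$ by a grid of cubes whose side is a small constant times $h$. By Chernoff's inequality, with the stated probability every cube contains at most $Cnh^d$ design points, and every cube inside $\mathcal X$ contains at least $cnh^d$.

The set $B(x,h)\cap\mathcal X$ contains a ball of radius $ch$. Let $P$ have degree at most $q$ and $\sup_{B(x,h)}|P|=1$. By the equivalence of norms on polynomials, $P$ is $C/h$-Lipschitz on $B(x,h)$, and $|P|\ge c$ somewhere in the concentric half of the inner ball. For a fine enough grid, $|P|\ge c/2$ on a whole cube in the inner ball. Hence
$$\sum_{X_i\in B(x,h)}P(X_i)^2\ge cnh^d,$$
and the fit is unique.

The weights are $P_x(X_i)\mathbf 1\{X_i\in B(x,h)\}$, where the polynomial $P_x$ represents evaluation at $x$ in this inner product. Since $\sum_{X_i\in B(x,h)} P_x(X_i)^2=P_x(x)$, we get $\sup_{B(x,h)}|P_x|\le C/(nh^d)$. At most $Cnh^d$ weights are nonzero. ∎

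**Fact B.3** (Meir and Zhang, 2003, Lemma 5). Let $\varepsilon_i$ be independent random signs, $\mathcal U\subset\mathbb R^n$, $\Phi:\mathcal U\to\mathbb R$, and let $H$ be 1-Lipschitz. Then
$$\mathbb E\sup_{u\in\mathcal U}\Big\{\Phi(u)+\sum_i\varepsilon_iH(u_i)\Big\}\le\mathbb E\sup_{u\in\mathcal U}\Big\{\Phi(u)+\sum_i\varepsilon_iu_i\Big\}.$$

**Fact B.4** (see Matoušek et al., 2020). Let $\mathbf B$ be a real matrix with $N$ rows. Let $\gamma_2(\mathbf B)$ be the minimum, over factorizations $\mathbf B=\mathbf{UV}$, of the largest row norm of $\mathbf U$ times the largest column norm of $\mathbf V$. With $\|\cdot\|_*$ the trace norm and $\pi,\mu$ probability vectors,
$$\gamma_2(\mathbf B)=\max_{\pi,\mu}\|\pi^{1/2}\mathbf B\mu^{1/2}\|_*,\qquad\min_{\chi_i=\pm1}\|\mathbf B\chi\|_\infty\le C\sqrt{\log2N}\,\gamma_2(\mathbf B).$$
The second statement rests on Banaszczyk's theorem. The maximand in the first is concave in $(\pi,\mu)$. Indeed, it is continuous, and for positive weights it equals
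$$\inf_{\mathbf B=\mathbf{UV}}\tfrac12\big(\|\pi^{1/2}\mathbf U\|_F^2+\|\mathbf V\mu^{1/2}\|_F^2\big).$$

**Fact B.5** (see Matoušek, 1999).

(i) Orthants in $\mathbb R^k$ satisfy $D(m)\le C(\log2m)^C$.

(ii) Half-spaces in $\mathbb R^k$, $k\ge2$, satisfy $D(m)\asymp m^{1/2-1/(2k)}$. The lower bound is due to Alexander and the upper bound to Matoušek.

(iii) Under any empirical measure, half-spaces in $\mathbb R^k$ have an $\epsilon$-net in $L_1$ of size at most $C\epsilon^{-k}$ for $\epsilon\in(0,1]$. This is Haussler's packing bound.
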